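# Sharp Thresholds for Stochastic Optimization under a Two-Sided Kurdyka-Łojasiewicz Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fatkhullin, Etesami, He and Kiyavash bounded the complexity of stochastic gradient descent (SGD) under the $\alpha$-PŁ condition. We ask how far their rates can be improved when the condition is nearly an equality. We consider $L$-smooth functions in arbitrary dimension with $\phi(f-f^*)\le\|\nabla f\|\le\Gamma\phi(f-f^*)$, where $\phi(t)=\sqrt{2\mu}\,t^{1/\alpha}$ for $t\le1$. For $\alpha\in(1,2)$, one exact gradient locates a minimizer if $\Gamma=1$. For every $\Gamma>1$, however, any randomized algorithm needs $\epsilon^{-(2-\alpha)/\alpha+o(1)}$ exact gradients or $\epsilon^{-(4-\alpha)/\alpha+o(1)}$ noisy ones. These are the exponents of gradient descent and SGD. For $\alpha=1$ the transition occurs at $\Gamma=2/\sqrt3$. Below this value, $O(\log\log\frac1\epsilon)$ exact or $O(\log\frac1\epsilon\log\log\frac1\epsilon)$ noisy gradients suffice. Above it, $\epsilon^{-1+o(1)}$ and $\epsilon^{-3+o(1)}$ are necessary, provided that $L/\mu$ is large enough and the queries stay in a ball whose radius is arbitrary but independent of the dimension.

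## 1 Introduction

Many learning problems ask for the minimum of a smooth nonconvex expectation,

$$\min_{x\in\mathbb R^d} f(x):=\mathbb E_\xi[f_\xi(x)].$$

Global guarantees require some structure, and a common choice is the Kurdyka-Łojasiewicz (KŁ) inequality $\|\nabla f\|\ge\phi(f-f^*)$, where $f^*=\inf f$. The case $\phi(t)=\sqrt{2\mu}\,t^{1/\alpha}$ is the $\alpha$-PŁ condition. For it, Fatkhullin et al. [3] obtained the sample complexity $O(\epsilon^{-(4-\alpha)/\alpha})$ for SGD, and $O(\epsilon^{-2/\alpha})$ for their variance-reduced method PAGER.

The first example in [3], $c|x|^q$, satisfies the inequality with equality. A general smooth function in the class can be very different: at gap $\epsilon$, its gradient norm may range from order $\epsilon^{1/\alpha}$ to order $\epsilon^{1/2}$. One might suspect that this spread causes the slow rates. We test this by limiting the spread to a constant factor $\Gamma$.

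### 1.1 Related Works and Open Questions

**Lower bounds.** Yue, Fang and Lin [11] proved that gradient descent (GD) is optimal under the 2-PŁ condition. Masiha, Kiyavash and Thiran [7] proved that the GD and bounded-variance SGD rates are optimal for $\alpha\in[1,2)$, when the inequality is imposed on the initial sublevel set. The rate $\epsilon^{-2/\alpha}$ is optimal under a local $\alpha$-PŁ condition [8]. These results concern one-sided inequalities.

Upper PŁ conditions were studied by Guille-Escuret et al. [4]. Kornowski, Padmanabhan and Shamir [6] constructed hard 1-Lipschitz functions whose slope is at least $1/100$ away from the minimizers. Those functions are nonsmooth, so they give no rate in terms of $L$.

> *Can the exponents of GD and SGD be improved if the KŁ inequality is tight to within one percent at every point?*

**The endpoint $\alpha=1$.** This case is singled out in [3], both for its applications and because it has no desingularizing function: the integral $\int_0 dt/\phi(t)$ diverges. Yet the exponents in [3, 7] are continuous at $\alpha=1$.

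> *Does the absence of a desingularizing function change what algorithms can achieve?*

### 1.2 Contributions

- We construct smooth functions whose gradient norm is everywhere almost 1 and which hide a direction for $T$ queries, with Hessian norm only $T^{1+o(1)}$ (Theorem 1).
- For $\alpha\in(1,2)$ and every $\Gamma>1$, we show that no randomized algorithm improves the dimension-free exponents of GD or SGD (Theorem 2). This covers the expected smoothness model of [3] and convergence in the iterates.
- For $\alpha=1$ and $\Gamma<2/\sqrt3$, we give a method with polylogarithmic complexity (Theorem 3). For $\Gamma>2/\sqrt3$, large $L/\mu$ and queries in a ball of dimension-free radius, the exponents of GD, SGD and PAGER cannot be improved.

**Table 1.** Dimension-free complexity of reaching $\mathbb E f(\hat x)-f^*\le\epsilon$ as $\epsilon\to0$. The last row assumes that $L/\mu$ is large and that the algorithm is confined (Section 2).

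| Power | Ratio | Exact gradients | Bounded variance |
|---|---|---|---|
| $1<\alpha<2$ | $\Gamma=1$ | $1$ | not studied |
| $1<\alpha<2$ | $\Gamma>1$ | $\epsilon^{-(2-\alpha)/\alpha+o(1)}$ | $\epsilon^{-(4-\alpha)/\alpha+o(1)}$ |
| $\alpha=1$ | $\Gamma<2/\sqrt3$ | $O(\log\log\frac1\epsilon)$ | $O(\log\frac1\epsilon\log\log\frac1\epsilon)$ |
| $\alpha=1$ | $\Gamma>2/\sqrt3$ | $\epsilon^{-1+o(1)}$ | $\epsilon^{-3+o(1)}$ |

## 2 Assumptions and Discussion

For $\alpha<2$, only constant functions are both globally smooth and globally $\alpha$-PŁ [7, Theorem 2.1]. We therefore continue $\phi^2$ along its tangent at 1. For $\alpha\in[1,2]$ and $\mu>0$, let

$$\phi^2(t)=2\mu t^{2/\alpha}\quad(t\le1),\qquad \phi^2(t)=2\mu\big(1+\tfrac2\alpha(t-1)\big)\quad(t\ge1).$$

Then $\phi^2$ is convex, as the global KŁ assumption of [3] requires.

**Assumption 1.** The gradient of $f$ is $L$-Lipschitz, with $L\ge4\mu$. The algorithm is given a point $x_0$ with $f(x_0)-f^*=1$.

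**Assumption 2 (two-sided KŁ with ratio $\Gamma$).** For all $x\in\mathbb R^d$,

$$\phi(f(x)-f^*)\le\|\nabla f(x)\|\le\Gamma\,\phi(f(x)-f^*).$$

**Assumption 3 (expected smoothness [3]).** Each query uses a fresh sample $\xi$ and returns an unbiased gradient estimate $g(x,\xi)$ with

$$\mathbb E\|g(x,\xi)\|^2\le 2A\,h(f(x)-f^*)+B\|\nabla f(x)\|^2+C.$$

Here $A,C\ge0$, $B\ge1$, and $h$ is concave and nondecreasing with $h(0)=0$.

Bounded variance is the case $(A,B,C)=(0,1,\sigma^2)$. The exact oracle has $\sigma=0$ and also returns $f(x)$. Algorithms know all parameters and must work in every dimension.

**Where two-sided inequalities arise.** The function $\|r(x)\|^q$, $q\ge2$, satisfies a two-sided inequality of power $\alpha=q/(q-1)$ if the Jacobian of $r$ has full row rank and singular values in $[s,\Gamma s]$. The exponential loss $\sum_i e^{-\langle a_i,x\rangle}$ on separable data satisfies one of power $\alpha=1$, where $\Gamma$ is the inverse of the normalized margin. As in this example, the infimum is never attained when $\alpha=1$.

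**The benchmark.** Define

$$\kappa_\epsilon=\frac{L\epsilon}{\phi^2(\epsilon)}=\frac L{2\mu}\epsilon^{-\frac{2-\alpha}\alpha},\qquad V(t)=B+\frac{2Ah(t)+C}{\phi^2(t)}.$$

The function $V$ is nonincreasing. By [3, Lemma 1], the expected gaps $\delta_k$ of SGD with step $\lambda\le1/(LB)$ satisfy

$$\delta_{k+1}\le\delta_k-\tfrac\lambda2\phi^2(\delta_k)+\tfrac{L\lambda^2}2\big(2Ah(\delta_k)+C\big).$$

Take $\lambda=1/(2LV(\epsilon/2))$. The gap drops by at least $\lambda\phi^2(\delta_k)/4$ when $\delta_k\ge\epsilon/2$, and otherwise it rises by at most $\epsilon/2$. Hence SGD needs

$$O\big(\kappa_\epsilon V(\epsilon)\big)\tag{1}$$

samples for $\alpha<2$. For $\alpha=2$ there is an extra factor $\log(1/\epsilon)$.

**Confined algorithms.** We call an algorithm *confined* if its queries and output always lie in a ball around $x_0$ whose radius does not depend on $d$. The radius may depend arbitrarily on $\epsilon$ and the other parameters. SGD can be confined at arbitrarily small cost by returning $x_0$ when it leaves a large ball, since its displacements have dimension-free second moments. We need this notion only for $\alpha=1$.

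## 3 Lower Bounds

### 3.1 Hiding a direction at almost constant slope

For a smooth function $P$, define its *defect* and its *intercept* by

$$e(P)=\big|\|\nabla P\|^2-1\big|,\qquad \iota(P)=P-\langle x,\nabla P\rangle.$$

Suppose that each coordinate has a *rank* in $\{1,\dots,T+1\}$. Write $x^{\le t}$ for $x$ with its coordinates of rank above $t$ set to zero. We say that $P$ has *delay $T$* if, for some choice of ranks and some $r>0$, every $t\in\{1,\dots,T\}$ satisfies

$$|x_j|<r\text{ for all }j\text{ of rank}\ge t\quad\Longrightarrow\quad P(x)=P(x^{\le t})\ \text{ and }\ |P(x)|\le1.\tag{2}$$

This is a graded version of the robust zero-chains of [2].

**Theorem 1.** *For every $\theta>0$ and all large $T$, there is a $C^\infty$ function $W:\mathbb R^n\to\mathbb R$ of delay $T$, for some $n$, such that:*

1. *$e(W)\le\theta$ and $\|\nabla^2W\|\le\Lambda$ everywhere, where $\Lambda=T^{1+O_\theta(1/\log\log T)}$;*
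2. *$|W-x_n|\le1$ and $|\iota(W)|\le1$ everywhere;*
3. *$W=x_n$ in a neighborhood of $\{|W|\ge1\}$.*

The difficulty is geometric. A chain of $m$ steep orthogonal links gains $m$ in value over a distance $\sqrt m$, which forces a gradient of norm $\sqrt m$ somewhere. We therefore make the links long and almost flat.

A second hard function, running in parallel, supplies the missing slope on the links. It must last as long as the whole chain. However, it may have a slightly larger defect, because each link contributes a little slope of its own. This allows a double induction on delay and defect (Appendix A).

### 3.2 Sample complexity

Let $\Gamma_\alpha=1$ for $\alpha\in(1,2]$, and let $\Gamma_\alpha=2/\sqrt3$ for $\alpha=1$.

**Theorem 2.** *Let $\alpha\in[1,2]$ and $\Gamma>\Gamma_\alpha$. There are constants $K,\kappa_0,\epsilon_0>0$, depending only on $\alpha$ and $\Gamma$, with the following property. Suppose that $\epsilon\le\epsilon_0$ and $\kappa_\epsilon\ge\kappa_0$, and consider a randomized algorithm that makes*

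$$N\le K^{-1}\,\kappa_\epsilon^{\,1-K/\log\log\kappa_\epsilon}\;V(\epsilon)$$

*queries. If $\alpha=1$, suppose also that $L\ge\kappa_0\mu$ and that the algorithm is confined. Then some function and oracle satisfying Assumptions 1–3 force*

$$\mathbb P\big(f(\hat x)-f^*\ge2\epsilon\big)\ge\tfrac58.$$

*For $\alpha>1$ the function has a unique minimizer. For deterministic algorithms with the exact oracle, confinement is unnecessary.*

Together with (1), this determines the exponents.

**Corollary 1.** *Fix $\alpha\in[1,2)$, $\Gamma>\Gamma_\alpha$ and the remaining parameters, with the restrictions of Theorem 2 if $\alpha=1$. As $\epsilon\to0$, the minimax complexity is $\epsilon^{-(2-\alpha)/\alpha+o(1)}V(\epsilon)$.*

**Comparison to related works.** The bounds in [7] have no subpolynomial loss, but they concern the one-sided class and bounded variance. Theorem 2 reaches the same exponents on a much smaller class. For $\alpha=2$ and large $L/\mu$, it gives $(L/\mu)^{1-o(1)}$ even when the upper and lower PŁ constants are almost equal.

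It also matches both regimes of [3, Corollary 1(ii)]. There $h(t)=t^\beta$, and $C$ is divided by $k^\tau$ at stage $k$. Apply Theorem 2 with $C/N^\tau$ in place of $C$. For $\alpha<2$ and $A,C>0$, under the same hypotheses, success requires

$$N\ge\max\Big\{\epsilon^{-\frac{4-\alpha}{\alpha(1+\tau)}+o(1)},\ \epsilon^{-\frac{4-\alpha-\alpha\beta}\alpha+o(1)}\Big\}.$$

### 3.3 Tightness of the rate of PAGER

The average smoothness assumption of [3] requires

$$\mathbb E\|\nabla(f_\xi-f)(x)-\nabla(f_\xi-f)(y)\|^2\le\mathcal L^2\|x-y\|^2,$$

and it allows a sample to be reused at different points.

**Proposition 1.** *Let $\alpha=1$, $\Gamma>2/\sqrt3$, $L\ge\kappa_0\mu$ and $\sigma,\mathcal L>0$. Under Assumptions 1–2, bounded variance and average smoothness, every confined algorithm needs $\Omega(\epsilon^{-2})$ queries, even if it reuses samples.*

## 4 Faster Rates below the Threshold

### 4.1 The case $\alpha>1$

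Here the desingularizing function $\rho(t)=\int_0^t ds/\phi(s)$ is finite. The classical fact that solutions of the eikonal equation have straight gradient lines gives the following.

**Proposition 2.** *Under Assumptions 1–2 with $\alpha\in(1,2]$ and $\Gamma=1$, the point $x_0-\rho(1)\nabla f(x_0)/\|\nabla f(x_0)\|$ minimizes $f$.*

### 4.2 The case $\alpha=1$

Now descent paths are infinitely long. A long ascent path, which is cheap to follow, constrains where they can go.

**Algorithm 1 (climb and reflect).** Given $\lambda>0$ and an integer $\bar k$:

1. Set $y_0=x_0$, $M_0=0$ and $\ell=1/\sqrt{2\mu}$.
2. For $k=0,\dots,\bar k-1$, compute an estimate $\hat g_k$ of $\nabla f(y_k)$ and set
$$s_k=\lambda(\ell+M_k),\qquad y_{k+1}=y_k+s_k\hat g_k/\|\hat g_k\|,\qquad M_{k+1}=M_k+s_k.$$
If $\hat g_k=0$, use any unit direction.
3. Return $\hat x=x_0-\frac12(y_{\bar k}-x_0)$.

**Theorem 3.** *Let Assumptions 1–2 hold with $\alpha=1$ and $\Gamma<2/\sqrt3$, and let $\epsilon\le1/16$. With suitable parameters, Algorithm 1 reaches $f(\hat x)-f^*\le\epsilon$ using $O_\Gamma(\frac L\mu\log\log\frac1\epsilon)$ exact gradients. Under Assumption 3, it reaches $\mathbb Ef(\hat x)-f^*\le\epsilon$ using $O(\log\frac1\epsilon\log\log\frac1\epsilon)$ samples, with a constant depending only on $\Gamma$, $L/\mu$ and $V(1)$.*

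Algorithm 1 is confined, so Theorems 2 and 3 locate the threshold within a single model.

## 5 Conclusion

For $\alpha\in(1,2)$, any fixed slack in the KŁ inequality restores the worst-case exponents of GD and SGD. For $\alpha=1$, with confined algorithms and large $L/\mu$, the critical ratio is $2/\sqrt3$. We have not determined the exact subpolynomial factor in Theorem 2. For $\alpha=1$, we leave open the case $\Gamma=2/\sqrt3$ and the lower bound for unconfined randomized algorithms.

# Appendix

Throughout, $\omega:\mathbb R\to[0,1]$ is a fixed even $C^\infty$ function that equals 1 on $[-1,1]$ and 0 outside $(-2,2)$.

## A Proof of Theorem 1

It suffices to fix $\theta\in(0,\frac12]$ and obtain defect $2\theta$. Put $\eta=\theta/32$. Implied constants in this appendix depend only on $\theta$.

If $P_1,\dots,P_k$ depend on disjoint groups of variables and $M=\hat M(P_1,\dots,P_k)$, then

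$$\|\nabla M\|^2=\sum_i(\partial_i\hat M)^2\|\nabla P_i\|^2,\qquad \iota(M)=\iota(\hat M)+\sum_i\partial_i\hat M\,\iota(P_i).\tag{3}$$

### A.1 Technical lemmas

We rotate a gradient slowly on a logarithmic scale, as in the spiral maps of [5]. The additional feature is (b) below, which keeps errors from accumulating under composition.

**Lemma 1.** *There are $R\ge10$ and functions $\Sigma_w(a,q)$, smooth in $(a,q,w)\in\mathbb R^2\times[0,1]$, with the following properties.*

*(a) $\Sigma_0=q$. On $[-10,10]^2$ we have $\Sigma_w=a\sin\frac{\pi w}2+q\cos\frac{\pi w}2$.*

*(b) $e(\Sigma_w)\le\eta$ everywhere. Moreover, $e(\Sigma_w)\le\eta(\partial_q\Sigma_w)^2$ if $|a|\le1$, and $e(\Sigma_w)\le\eta(\partial_a\Sigma_w)^2$ if $|q|\le1$.*

*(c) $|\Sigma_w-q|\le R$, and $(\partial_a\Sigma_w)^2\le\eta$ if $|q|\ge R$. The intercept $\iota(\Sigma_w)$ and all first and second derivatives in $(a,q,w)$ are bounded.*

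*Proof.* Let $\beta>0$ be small. Since $\int^\infty dt/t$ diverges, there is a smooth even $\Theta:\mathbb R\to[0,\pi/2]$ that equals $\pi/2$ on $[-10,10]$, is supported in some $[-R_0,R_0]$, and satisfies $|t\Theta'(t)|\le\beta$. Put $n(t)=(\sin w\Theta(t),\cos w\Theta(t))$ and

$$F_1=\int_0^a n_1+q\,n_2(a),\qquad F_2=a\,n_1(q)+\int_0^q n_2,\qquad \Sigma_w=\chi F_1+(1-\chi)F_2.$$

Here $\chi\in[0,1]$ is smooth and homogeneous of degree 0 away from the origin. It equals 1 for $|q|\le|a|/2$ and 0 for $|a|\le|q|/2$. The functions $F_1$ and $F_2$ agree on $[-10,10]^2$, and (a) follows.

Differentiation gives

$$\nabla F_1=\big(n_1(a)(1-wq\Theta'(a)),\ n_2(a)\big),\qquad \nabla F_2=\big(n_1(q),\ n_2(q)(1+wa\Theta'(q))\big).$$

Thus $e(F_1)=O(\beta)(\partial_aF_1)^2$ for $|q|\le2|a|$, and symmetrically for $F_2$. All constants in $O(\beta)$ are absolute. Outside the square, $\Sigma_w=F_1$ near the strip $|q|\le1$ and $\Sigma_w=F_2$ near the strip $|a|\le1$.

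In the overlap $|a|/2\le|q|\le2|a|$, we have $\|n(a)-n(q)\|\le\beta$. Also $|\int_0^a n_1-an_1(a)|=|\int_0^a tn_1'(t)\,dt|\le\beta|a|$, and likewise for $n_2$. Hence $F_1-F_2=O(\beta|a|)$ there, while $\|\nabla\chi\|=O(1/|a|)$. It follows that, everywhere,

$$\nabla\Sigma_w=n(\max\{|a|,|q|\})+O(\beta).$$

For small $\beta$, these estimates give (b) and the bound on $\partial_a\Sigma_w$ for $|q|\ge R_0$. Finally, $\Sigma_w-q$ is homogeneous of degree 0 where $\max\{|a|,|q|\}\ge2R_0$. This gives the rest of (c). ∎

**Lemma 2.** *Let $\lambda>0$. Let $P_1,P_2$ depend on disjoint variables, with $e(P_k)\le1$ everywhere and $e(P_k)\le\theta/4$ wherever $|P_k|\ge\lambda$. Then $M=\lambda\Sigma_w(P_1/\lambda,P_2/\lambda)$ satisfies, pointwise,*

$$e(M)\le\max\{\theta/2,\ e(P_1),\ e(P_2)\}.$$

*Moreover, $e(M)\le e(P_2)+3\eta$ wherever $|P_2|\ge\lambda R$.*

*Proof.* Let $s_1,s_2$ be the squared partial derivatives of $\Sigma_w$. By (3),

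$$e(M)\le e(\Sigma_w)+s_1e(P_1)+s_2e(P_2),\qquad s_1+s_2\le1+e(\Sigma_w).$$

If both $|P_k|\le\lambda$, then $e(\Sigma_w)=0$. If both exceed $\lambda$, then $e(M)\le\eta+(1+\eta)\theta/4\le\theta/2$. If $|P_1|\le\lambda<|P_2|$, put $t=\max\{\theta/2,e(P_1)\}$. Lemma 1(b) gives

$$e(M)\le\eta s_2+t(1-s_2+\eta s_2)+\tfrac\theta4s_2\le t-(\tfrac\theta4-2\eta)s_2\le t.$$

The remaining case is symmetric. For the last claim, use $e(\Sigma_w)\le\eta$, $s_1\le\eta$ and $s_2\le1+\eta$. ∎

### A.2 The induction step

Let $\tau\in[\theta,1]$ and $\Lambda\ge1$. A *$(T,\tau,\Lambda)$-block* is a $C^\infty$ function $P$ of delay $T$ such that

$$e(P)\le\tau,\qquad \|\nabla^2P\|\le\Lambda,\qquad |\iota(P)|\le1,\qquad e(P)\le\theta/4\ \text{ wherever }|P|\ge1.$$

**Lemma 3.** *For each integer $m\ge2$ there is $\delta=\Theta(m^{-8})$ with the following property. If $P$ is a $(T,\tau,\Lambda)$-block and $Q$ is an $(mT,\tau',\Lambda)$-block with $\tau'\le\tau+\delta$, then an $(mT,\tau,O(m\Lambda))$-block exists.*

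*Proof.* **Construction.** The variables are $x=(x^0,x^1,\dots,x^m,z)$, where $z$ is a scalar, and $y\in\mathbb R^m$. Put

$$q=Q(x^0),\qquad a_i=P(x^i),\qquad v=\nu y,\qquad \nu=c/m,\qquad \delta=\theta\nu^8/2.$$

The small constant $c=c(\theta)$ is chosen last. Define weights

$$w_i=\omega(v_i)\prod_{j<i}\big(1-\omega(v_j/3)\big)\quad(i\le m),\qquad w_{m+1}=\prod_{j\le m}\big(1-\omega(v_j/3)\big).$$

Their closed supports are pairwise disjoint. Let $J=\{j:1\le|v_j|\le6\}$. Then $\partial w_i/\partial v_j=O(1)\mathbf 1_{j\in J}$. If $J$ is empty, exactly one weight equals 1.

Let $\psi$ be smooth, odd and nondecreasing, with $\psi=0$ on $[0,\frac12]$, $\psi'=1$ on $[1,6]$ and $\psi'=0$ on $[7,\infty)$. Let $\chi(s)=s\,\omega(s/(4R^2))$. For a constant $K_0\ge2$ chosen below, set

$$\begin{aligned}
\tilde q&=\Sigma_{1-w_{m+1}}(q,z),\\
S&=\tilde q+\sum_{i\le m}\Big[2R\,\Sigma_{w_i}\Big(\frac{a_i}{2R},\frac{\tilde q}{2R}\Big)-\tilde q\Big],\\
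G&=K_0\sum_{j\le m}\psi(v_j)+\nu^3\sum_{i\le m}w_i\,\big(1-\omega(a_i)\big)\,v_i,\\
H&=S+G-\tfrac12\gamma\,\chi(S),\qquad\text{where }\gamma=\|\nabla_yG\|^2.
\end{aligned}$$

Near any point, at most one bracket in $S$ is nonzero. We show that a rescaling of $H$ is the required block.

**The defect of $S$.** Fix $y$ and write $e_x(S)=|\|\nabla_xS\|^2-1|$. By Lemma 2, $\tilde q$ has defect at most $\tau'$. Where $|\tilde q|\ge2R$ we have $|z|\ge R$, so its defect is at most $3\eta\le\theta/4$. We may therefore apply Lemma 2 to $(a_i,\tilde q)$ with $\lambda=2R$. This gives:

- (S1) $e_x(S)\le\tau'$ everywhere.
- (S2) $e_x(S)\le6\eta$ if $|S|\ge4R^2$, because then $|\tilde q|\ge2R^2$.
- (S3) $e_x(S)\le\max\{\theta/2,e(P)(x^i)\}$ if $w_i=1$ for some $i\le m$ and $|a_i|\le2$. Indeed, either $|\tilde q|\le2R$ and $S=a_i$ near $x$, or $\tilde q$ has defect at most $\theta/4$.
- (S4) $e_x(S)=0$ if $w_{m+1}=1$, because then $S=z$.

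**The gradient of $H$.** Lemma 1(c) gives $\partial_{y_j}S=O(\nu)\mathbf 1_{j\in J}$. Also,

$$\partial_{y_j}G=K_0\nu\psi'(v_j)+\nu^4w_j\big(1-\omega(a_j)\big)+O(\nu^4)\mathbf 1_{j\in J}.\tag{4}$$

For $j\in J$, this is at least $K_0\nu/2$. Thus $\gamma\ge\nu^2$ when $J\ne\emptyset$, and we can fix $K_0=K_0(\theta)$ so that $\|\nabla_yS\|\le\eta\sqrt\gamma$ everywhere. Both $\gamma$ and $\|\nabla_y^2G\|$ are $O(m\nu^2)$, which is small when $c$ is small.

Let $Z$ be the set where $v\in\operatorname{supp}w_i$ and $1<|a_i|<2$ for some $i\le m$. The gradients $\nabla_xG$ and $\nabla_x\gamma$ are $O(\nu^3)\mathbf 1_Z$. Therefore

$$\begin{aligned}
\nabla_xH&=\big(1-\tfrac\gamma2\chi'(S)\big)\nabla_xS+O(\nu^3)\mathbf 1_Z,\\
\nabla_yH&=\nabla_yG+\big(1-\tfrac\gamma2\chi'(S)\big)\nabla_yS-\chi(S)\,\nabla_y^2G\,\nabla_yG.
\end{aligned}$$

For small $c$, we get $\|\nabla_yH-\nabla_yG\|\le2\eta\sqrt\gamma$, and hence $|\|\nabla_yH\|^2-\gamma|\le5\eta\gamma$.

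**The defect of $H$.** If $|S|\ge4R^2$, then (S2) gives $e(H)\le6\eta+O(m\nu^2)\le\theta/4$. Otherwise $\chi'(S)=1$, and expanding the squared norms gives

$$e(H)\le(1-\gamma)\,e_x(S)+6\eta\gamma+O(\nu^3)\mathbf 1_Z.\tag{5}$$

There are four cases.

1. *$J\ne\emptyset$.* Since $\gamma\ge\nu^2$, the last term of (5) is at most $\eta\gamma$. By (S1),
$$e(H)\le(1-\gamma)(\tau+\delta)+7\eta\gamma\le\tau+\delta-\theta\gamma/2\le\tau.$$
2. *$J=\emptyset$, $w_i=1$ and $|a_i|\ge2$.* The point is outside $Z$, and (4) gives $\gamma\ge\nu^8$. The same computation applies.
3. *$J=\emptyset$, $w_i=1$ and $|a_i|\le1$.* The point is outside $Z$, and (S3) gives $e_x(S)\le\tau$. So $e(H)\le\tau-(\theta-6\eta)\gamma\le\tau$.
4. *$J=\emptyset$, and either $w_{m+1}=1$, or $w_i=1$ and $1<|a_i|<2$.* By (S3) and (S4), $e_x(S)\le\theta/2$. So $e(H)\le\theta/2+O(m\nu^2)\le\tau$.

Thus $e(H)\le\tau$ everywhere. Since $|H-S|=O(m)$, we also have $e(H)\le\theta/4$ once $|H|$ exceeds a constant multiple of $m$.

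**The Hessian.** Locally, $H$ is a function $\hat H$ of $(a_i,q,z,y)$ for a single $i$. Each differentiation in a coordinate of $y$ contributes a factor $\nu$, and $\sqrt m\,\nu\le1$. So the gradient and Hessian of $\hat H$ have norm $O(1)$. The inner functions use disjoint variables and have gradients of norm at most $\sqrt2$. Hence $\|\nabla^2H\|=O(\Lambda)$.

**The intercept.** Applying (3) twice gives $S-\langle x,\nabla_xS\rangle=O(1)$. The $y_j$-derivatives of $S$, $G$ and $\gamma$ are $O(\nu)$, and they vanish for $|y_j|>7/\nu$. So the inner products of their $y$-gradients with $y$ are $O(m)$.

The $a_i$-derivatives of $G$ and $\gamma$ vanish unless $|a_i|\le2$. In that case $\langle x^i,\nabla P(x^i)\rangle=a_i-\iota(P)=O(1)$. Finally, $\chi$ has compact support, so $\chi'(S)(S-\iota(S))=O(m)$. Together these give $\iota(H)=O(m)$.

**The delay.** Keep the ranks in $x^0$, and give $z$ rank $mT+1$. Add $(i-1)(T+1)$ to the ranks in $x^i$, and give $y_i$ rank $i(T+1)$. Cap all ranks at $mT+1$. Take $r\le\frac12$ that works for both $P$ and $Q$.

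Write $t\le mT$ as $t=(i-1)(T+1)+k$ with $1\le k\le T+1$ and $i\le m$. Consider the open set on the left of (2). There $|v_j|<\frac12$ for all $j\ge i$. Consequently:

- $\psi(v_j)=0$ for $j\ge i$, and $w_j=0$ for $j>i$;
- the weights $w_1,\dots,w_i$ depend only on $y_1,\dots,y_{i-1}$;
- $|q|,|z|\le1$, so $\tilde q=q$, which depends only on coordinates of rank at most $t$.

If $k=T+1$, all coordinates of $x^1,\dots,x^i$ and $y_1,\dots,y_i$ have rank at most $t$. If $k\le T$, then $a_i$ depends only on ranks at most $t$, and $|a_i|\le1$. The factor $1-\omega(a_i)$ then removes $y_i$ from $G$.

In both cases $S$ and $G$, and hence $\gamma$ and $H$, depend only on ranks at most $t$. Moreover $|S|\le1+2R^2$, so $|H|=O(m)$.

It follows that $H(M\,\cdot)/M$, for a suitable $M=O(m)$, is the required block. ∎

### A.3 Completing the proof

The function $x\mapsto x$, with rank 1, is a $(1,\tau,1)$-block for every $\tau$. The function $x\mapsto\int_0^x(1-\omega(2s))\,ds$, with rank $T+1$, is a $(T,1,O(1))$-block for every $T$.

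Put $\tau_k=\max\{1-k\delta,\theta\}$. We claim that for some constant $K'$ and all $j,k\ge0$, there is an

$$\big(m^j,\ \tau_k,\ K'(K'm)^{j+k}\big)\text{-block}.$$

The two examples cover $j=0$ and $k=0$. For the other pairs, apply Lemma 3 to the blocks for $(j-1,k)$ and $(j,k-1)$.

Now take $m=\lceil(\log T)^{1/10}\rceil$, $j=\lceil\log T/\log m\rceil$ and $k=\lceil1/\delta\rceil$. After capping ranks, we have a $(T,\theta,\Lambda)$-block $P$ with

$$\log\Lambda\le\log T+O\Big(\frac{\log T}{\log m}\Big)+O(m^8\log m)=\Big(1+O\Big(\frac1{\log\log T}\Big)\Big)\log T.$$

Add one more coordinate $z$, of rank $T+1$. With $\Theta$ from Lemma 1, define

$$\Xi(a,z)=a\sin\Theta(s)+z\cos\Theta(s),\qquad s=\sqrt{a^2+z^2}.$$

Its gradient is within $\beta$ of a unit vector, so we may assume $e(\Xi)\le\eta$. It equals $a$ for $s\le10$, equals $z$ for $s\ge R_0$, and satisfies $|\Xi|\le s$.

Let $W_0=\Xi(P,z)$. It has delay $T$ and Hessian $O(\Lambda)$. By (3), its defect is at most $\eta+(1+\eta)\theta\le2\theta$ and its intercept is $O(1)$. Also $|W_0-z|\le2R_0$, and $W_0=z$ wherever $|W_0|>R_0$. A constant rescaling $W=W_0(M\,\cdot)/M$ proves Theorem 1. ∎

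## B Proofs for Sections 3.2 and 3.3

Implied constants now depend on $\alpha$ and $\Gamma$. Take $W$ from Theorem 1, with $\theta$ small in terms of $\Gamma$. Choose $T=\kappa_\epsilon^{1-O(1/\log\log\kappa_\epsilon)}$ so that $\Lambda/\kappa_\epsilon$ is below a sufficiently small constant. Let $U\in\mathbb R^{d\times n}$ have orthonormal columns $U_j$.

In each case we construct a length $\ell\asymp\epsilon/\phi(\epsilon)$, a function $f$ satisfying Assumptions 1–2 with $f^*=0$, and auxiliary functions $\bar f$ and $\zeta$. Writing $W_U(x)=W(U^\top x/\ell)$, they have these properties:

- **(I1)** Neither $x_0$ nor $\bar f$ depends on $U$. The values and gradients of $f$ and $\zeta$ at a point depend on $U$ only through the value and gradient of $W_U$ there.
- **(I2)** Wherever $|W_U|\le1$, we have $f\ge2\epsilon$ and $f-\zeta=\bar f$. If $\alpha>1$, then also $f=\bar f\ge2\epsilon$ and $\zeta=0$ outside a fixed ball of radius $O(\ell)$.
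- **(I3)** $\|\nabla\zeta\|^2\le K_1\phi^2(\epsilon)\mathbf 1_{f\ge\epsilon}$ for a constant $K_1\ge1$.

### B.1 The instance for $\alpha>1$

For a large constant $D$, put

$$\tilde W(x)=\omega(\|x\|/D^2)\,W(U^\top x),\qquad v=\|x\|^2-2D\tilde W+D^2,\qquad u=\sqrt v.$$

Since $|W(U^\top x)|\le\|x\|+1$, the gradient of $\tilde W$ is bounded by an absolute constant. Also $\|\nabla^2v\|=O(\Lambda)$. We compute $\|\nabla u\|^2=\|\nabla v\|^2/(4v)$ in three regions.

- If $\|x\|\ge D^2$, then $v=\|x\|^2(1+O(1/D))$ and $\nabla v/2=x+O(D)$, with absolute constants. So $e(u)=O(1/D)$.
- If $\|x\|<D^2$ and $|\tilde W|\ge1$, then locally $u=\|x-DU_n\|$.
- If $\|x\|<D^2$ and $|\tilde W|<1$, then $v\ge D^2-2D$ and
$$\tfrac14\|\nabla v\|^2-v=2D\,\iota(\tilde W)+D^2\big(\|\nabla\tilde W\|^2-1\big).$$
So $e(u)\le\theta+O(1/D)$.

For large $D$, therefore, $v$ is positive except at $DU_n$, and $e(u)\le2\theta$ away from that point. Take $\theta\le\frac14$ with $(1+2\theta)/(1-2\theta)\le\Gamma^2$, and let $b=(1-2\theta)^{-1/2}$. Then $1\le b\|\nabla u\|\le\Gamma$.

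Let $\Psi=\rho^{-1}$. Then $\Psi'=\phi(\Psi)$, $\Psi'(0)=0$ and $0\le\Psi''\le2\mu$. Define $\ell$ by $b\ell D/2=\rho(2\epsilon)$, and set

$$f(x)=\Psi\big(b\ell\,u(x/\ell)\big),\qquad \bar f(x)=\Psi\big(b\sqrt{\|x\|^2+\ell^2D^2}\big),\qquad \zeta=\omega\big(\tilde W(x/\ell)\big)(f-\bar f).$$

Assumption 2 follows from $\Psi'=\phi(\Psi)$, and the minimizer is unique. Since $\rho(t)=\frac\alpha{\alpha-1}\,t/\phi(t)$ for $t\le1$, we have $\ell\asymp\epsilon/\phi(\epsilon)$.

On the ball $\|x\|\le2D^2\ell$, both $f$ and $\bar f$ are $O(\epsilon)$, hence below 1. There

$$f=2\epsilon\,\big(4v(x/\ell)/D^2\big)^{q/2},\qquad q=\frac\alpha{\alpha-1}\ge2.$$

Using $v=O(1)$ and $\|\nabla v\|^2=O(v)$, we obtain

$$\|\nabla^2f\|=O(\epsilon\Lambda/\ell^2)=O(L\Lambda/\kappa_\epsilon)\le L.$$

Outside the ball, $f=\bar f$, whose Hessian has norm at most $2\mu b^2\le L$. Choose $x_0$ outside the ball with $\bar f(x_0)=1$. Assumption 1 and (I1) follow.

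Where $|\tilde W|\le2$, we have $v\ge D^2/4$, so $f\ge2\epsilon$ at the corresponding rescaled points. This gives (I2). The function $\zeta$ is supported on such points within the ball. There $f,\bar f=O(\epsilon)$, and their gradients are $O(\epsilon/\ell)$. This gives (I3).

### B.2 The instance for $\alpha=1$

The constant $2/\sqrt3$ enters through the next lemma.

**Lemma 4.** *Let $\Gamma'>2/\sqrt3$ and let $\theta>0$ be small. There are a smooth function $F(a,z)$ and a constant $D$ such that:*

- *$1-2\theta\le\|\nabla F\|^2\le\Gamma'^2+\theta$ and $\|\nabla^2F\|=O(1/(1+\|(a,z)\|))$ everywhere;*
- *$F=a$ near the origin and on $\{a\ge D,\ |z|\le2\}$;*
- *$F(a,0)=0$ for $a\le-D$.*

*Proof.* Put $\varrho_-(\varphi)=|\sin\varphi|/\sqrt{\Gamma'^2-\cos^2\varphi}$, which is less than 1. Since $\Gamma'>2/\sqrt3$,

$$\int_0^{3\pi/2}\varrho_-=3\arcsin(1/\Gamma')<\pi<\frac{3\pi}2.$$

So there is a smooth positive $\varrho$ on $[0,3\pi/2]$ that has integral $\pi$, satisfies $\varrho_-\le\varrho\le1$, and equals 1 near both ends. On $[3\pi/2,2\pi]$, let $\varrho$ be 1 plus a nonnegative bump of mass $\pi/2$. Support the bump in the interior of this interval, where $\cos^2\varphi\ge1-\theta$. Extend $\varrho$ periodically. Its integral over a period is $2\pi$.

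For $s\in[0,1]$, let $\varrho_s=1-s+s\varrho$, and let $\varphi_s$ be the inverse of $\varphi\mapsto\int_0^\varphi\varrho_s$. In polar coordinates $(r,t)$, define $F_s=r\cos\varphi_s(t)$. Then

$$\|\nabla F_s\|^2=\cos^2\varphi+\frac{\sin^2\varphi}{\varrho_s(\varphi)^2}\in[1-\theta,\Gamma'^2],\qquad \varphi=\varphi_s(t).$$

Indeed, the inclusion holds for $s=0$ and $s=1$, and the expression is monotone in $s$ for fixed $\varphi$.

We have $F_0=a$, and every $F_s$ equals $a$ in a common sector around the positive axis. Since $\varphi_1(\pi)=3\pi/2$, the function $F_1$ vanishes on the negative axis.

Take $F=F_{s(r)}$, where $s(r)$ passes smoothly from 0 for $r\le1$ to 1 for large $r$. This perturbs the gradient by $O(\sup|rs'(r)|)$, which can be made arbitrarily small. The Hessian bound holds because $F$ is homogeneous of degree 1 for large $r$. ∎

Fix $\Gamma'\in(2/\sqrt3,\Gamma)$. On $\mathbb R\times\mathbb R^d$, put $u(a,x)=F(a,W(U^\top x))$. By (3), for small $\theta$ there is a constant $b$ with $1\le b\|\nabla u\|\le\Gamma$. In particular, $u$ is unbounded below.

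The set $\{|W|\le2\}$ has two parts. On the part $a\ge D$, we have $u=a$. On the part $a\le D$, which we call the *plateau*, Lemma 4 gives $|u|\le K_2$ for a constant $K_2$.

Let $\ell=1/\sqrt{2\mu}$. Let $\Psi:\mathbb R\to(0,\infty)$ solve $\Psi'=\phi(\Psi)$ with $\Psi(0)=2\epsilon e^{bK_2}$. Set

$$f=\Psi\big(b\ell\,u(a/\ell,x/\ell)\big),\qquad \bar f=\Psi\big(b\ell\,F(a/\ell,0)\big),\qquad \zeta=\omega(W_U)(f-\bar f).$$

Then $f^*=0$, and Assumption 2 holds.

We have $\Psi(s)=\Psi(0)e^{s/\ell}$ as long as this is at most 1. So $f$ and $\bar f$ lie in $[2\epsilon,O(\epsilon)]$ on the rescaled plateau. On the other part, $f=\bar f\ge2\epsilon$. Choose $x_0=(a_0,0)$ in that part with $f(x_0)=1$. Properties (I1)–(I3) follow.

It remains to check smoothness. Let $r=\|(a/\ell,W_U)\|$. The Hessian of $f$ has three terms.

- The term containing $\Psi''$ has norm at most $2\mu\Gamma^2$.
- The term containing $\nabla^2F$ is $O(\Psi'/(\ell(1+r)))$. This is $O(\mu)$, because $|u|=O(r)$ and $\Psi'(s)\le2\mu(\ell+|s|)$.
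- The term containing $\partial_zF\,\nabla^2W$ vanishes off the plateau. On the plateau it is $O(\epsilon\Lambda/\ell^2)=O(L\Lambda/\kappa_\epsilon)$.

For $L\ge\kappa_0\mu$, the sum is at most $L$. The same estimates on the plateau give

$$\|\nabla^2\zeta\|=O(\epsilon\Lambda/\ell^2).\tag{6}$$

### B.3 Proof of Theorem 2

We combine a random rotation [2, 10] with Bernoulli masking [1]. Let $\xi\sim\mathrm{Bernoulli}(p)$, and define

$$\frac1p=1+\frac{V(\epsilon)-1}{K_1}\ge\frac{V(\epsilon)}{K_1},\qquad f_\xi=f+\Big(\frac\xi p-1\Big)\zeta.$$

The oracle returns $f_\xi$ and $\nabla f_\xi$ at the query point. It is unbiased, and it is exact when $V(\epsilon)=1$. By (I3), the variance of the gradient is at most

$$\big(2Ah(\epsilon)+(B-1)\phi^2(\epsilon)+C\big)\mathbf 1_{f\ge\epsilon}.$$

Hence Assumption 3 holds.

For large $K$, the bound in the theorem implies $N\le T/(4p)$. Let $x_1,\dots,x_N$ be the queries and $x_{N+1}$ the output. For $\alpha=1$ we suppress the coordinate $a$. Put $t_k=1+\xi_1+\dots+\xi_{k-1}$. By Markov's inequality, $t_{N+1}\le T$ with probability at least $3/4$. Condition on such a sequence and on the algorithm's random seed, and draw $U$ uniformly.

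Let $\bar R$ be the radius of the ball in (I2) if $\alpha>1$. If $\alpha=1$, let it be a bound on all $\|x_k\|$ supplied by confinement. In both cases $\bar R$ is independent of $d$.

Consider a simulated run. If $\xi_k=0$ or $\|x_k\|>\bar R$, answer query $k$ using $\bar f$. Otherwise use the oracle's formula with $W(\cdot)$ replaced by $W(\cdot^{\le t_k})$. Return zero if that formula is undefined.

In this run, $x_k$ depends only on the columns of rank below $t_k$. Given those columns, each other column is uniform on the unit sphere of a subspace of dimension at least $d-n$. By Chebyshev's inequality and a union bound, the following holds except with probability $(N+1)n\bar R^2/((d-n)r^2\ell^2)$:

$$|\langle U_j,x_k\rangle|<r\ell\qquad\text{whenever }\|x_k\|\le\bar R\text{ and }j\text{ has rank}\ge t_k.$$

Here $r$ is the radius in (2). For large $d$, the exceptional probability is at most $1/8$.

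On the good event, (2) and (I2) show that each simulated answer is the true answer. By induction, the two runs coincide. They also give $f(x_{N+1})\ge2\epsilon$. This has probability at least $\frac34\cdot\frac78>\frac58$, and by averaging the same holds for some fixed $U$.

For a deterministic algorithm with the exact oracle, choose the columns of rank $k$ just after query $k$. Take them orthogonal to all earlier columns and to $x_1,\dots,x_k$. Choose the remaining columns in the same way after the output. All the inner products above then vanish, whatever the norms of the queries. ∎

### B.4 Proof of Proposition 1

Use Section B.2 with $W(x)=x_1$, which has the required properties for $T=\Lambda=1$. By (I3) and (6), $\nabla\zeta$ is bounded by $O(\epsilon)$ and is $O(\epsilon)$-Lipschitz. Here the constants also depend on $\mu$. So $f_\xi$ satisfies bounded variance and average smoothness when $1/p=1+c\epsilon^{-2}$, for a small constant $c>0$.

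An algorithm with $N\le1/(4p)$ queries uses at most $N$ distinct samples. With probability at least $3/4$, all of them are zero. The simulated run then uses only $\bar f$, however the samples are reused. The argument of Section B.3 gives $\mathbb Ef(\hat x)>\epsilon$. ∎

## C Proofs for Section 4

Assume without loss of generality that $x_0=0$ and $f^*=0$.

### C.1 Proof of Proposition 2

The function $u=\rho(f)$ is 1-Lipschitz, and $\|\nabla u\|=1$ wherever $f>0$. Along the unit-speed descent trajectory $x(s)$ from 0, we have $u(x(s))=\rho(1)-s$ for $s<\rho(1)$. Thus $\|x(s)\|\ge s$, which is the length of the trajectory. The trajectory is therefore a straight segment, and $f$ vanishes at its end. ∎

### C.2 Proof of Theorem 3

Put $u=\int_1^f dt/\phi(t)$. Then $u(0)=0$, and $1\le\|\nabla u\|\le\Gamma$ wherever $f>0$. So $u$ cannot reach $-\infty$ along a segment. It follows that $f>0$ everywhere and that $u$ is $\Gamma$-Lipschitz. Direct integration gives

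$$f=e^{u/\ell}\quad(u\le0),\qquad \phi(f)=2\mu(\ell+u)\quad(u\ge0).$$

Since $\Gamma^2<4/3$, we can choose $\delta\in(0,\frac18]$ such that, with $c=1-4\delta$,

$$c_0:=1-\sqrt{\tfrac94\Gamma^2-\tfrac12(1+c)^2}>0.$$

Take $\lambda=\delta\mu/L$. Suppose first that every estimate satisfies

$$\|\hat g_k-\nabla f(y_k)\|\le\delta\|\nabla f(y_k)\|.\tag{7}$$

**Climbing.** We show by induction that $u(y_k)\ge cM_k$. If this holds at step $k$, then $\|\nabla f(y_k)\|\ge\mu(\ell+M_k)$, and so $Ls_k\le\delta\|\nabla f(y_k)\|$.

Thus $\hat g_k$ and every gradient along the step lie within $\delta\|\nabla f(y_k)\|$ of $\nabla f(y_k)$. Their normalizations are within $4\delta$ of each other. Since $\|\nabla u\|\ge1$, the function $u$ increases along the step at rate at least $c$.

**Reflecting.** Write $y=y_{\bar k}$ and $M=M_{\bar k}$. Then $\|y\|\le M$ and $u(y)\ge cM$. Following the unit-speed descent trajectory from 0 for time $M$ gives a point $z$ with $\|z\|\le M$ and $u(z)\le-M$. The algorithm never computes this point.

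The Lipschitz bound gives $\|y-z\|\ge(1+c)M/\Gamma$. Therefore

$$\|z+\tfrac12y\|^2=\tfrac32\|z\|^2+\tfrac34\|y\|^2-\tfrac12\|y-z\|^2\le\Big(\frac94-\frac{(1+c)^2}{2\Gamma^2}\Big)M^2.$$

Since $\hat x=-y/2$, we conclude that

$$u(\hat x)\le u(z)+\Gamma\|z-\hat x\|\le-c_0M.$$

We have $\ell+M_k=\ell(1+\lambda)^k$. Let $\bar k$ be the first index with $M_{\bar k}\ge\ell\log(2/\epsilon)/c_0$. Then $f(\hat x)\le\epsilon/2$ and $\bar k=O_\Gamma(\frac L\mu\log\log\frac1\epsilon)$. This proves the claim for exact gradients.

**Noisy gradients.** As long as (7) has held at all earlier steps, $f(y_k)\ge1$. The variance at $y_k$ is then at most $V(1)\|\nabla f(y_k)\|^2$. So the mean of $\lceil36V(1)/\delta^2\rceil$ samples has error at most $\delta\|\nabla f(y_k)\|/3$ with probability at least $3/4$.

We amplify this as in [9]. Draw $O(\log(1/p))$ such means, and select the one that is the center of the smallest ball containing more than half of them. By Hoeffding's inequality, more than half are accurate with probability at least $1-p$. The triangle inequality then gives (7).

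On every run $\|\hat x\|\le M$, so $u(\hat x)\le\Gamma M$ and $f(\hat x)=O(\log^2\frac1\epsilon)$. Choose $p$ to be a small multiple of $\epsilon/(\bar k\log^2\frac1\epsilon)$. Failures then contribute at most $\epsilon/2$ to $\mathbb Ef(\hat x)$. The total number of samples is

$$O\big(\bar k\,V(1)\log(1/p)\big)=O\big(\log\tfrac1\epsilon\,\log\log\tfrac1\epsilon\big).\qquad∎$$

## D Convergence in the Iterates

For $\alpha>1$, Assumptions 1–2 imply that the solution set $X^*$ is nonempty and that

$$\Gamma^{-1}\rho(f(x)-f^*)\le\operatorname{dist}(x,X^*)\le\rho(f(x)-f^*).\tag{8}$$

The left inequality holds because $\rho(f-f^*)$ is $\Gamma$-Lipschitz. The right one holds because this function decreases at rate at least 1 along unit-speed descent trajectories.

**Corollary 2.** *Let $\alpha\in(1,2)$ and $\Gamma>1$. Under Assumptions 1–2, as $\epsilon_x\to0$, the dimension-free minimax complexity of reaching $\mathbb E\operatorname{dist}(\hat x,X^*)\le\epsilon_x$ is*

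$$\epsilon_x^{-\frac{2-\alpha}{\alpha-1}+o(1)}\ \text{ with exact gradients},\qquad \epsilon_x^{-\frac{4-\alpha}{\alpha-1}+o(1)}\ \text{ with variance bound }\sigma^2>0.$$

*Proof.* For the upper bounds, use (1) with $\rho(\epsilon)=\epsilon_x$, together with (8) and the concavity of $\rho$. For the lower bounds, use Theorem 2 with $\rho(2\epsilon)=2\Gamma\epsilon_x$. Then (8) gives $\mathbb E\operatorname{dist}(\hat x,X^*)\ge\frac54\epsilon_x$. In both cases $\epsilon\asymp\epsilon_x^{\alpha/(\alpha-1)}$. ∎

For $\alpha\in(1,2)$, the GD and SGD exponents in [3, Table 2] therefore cannot be improved by any algorithm in these oracle models.
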